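\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf Summed Spike Variations and the Maximum Principle\\
for a Class of Singular Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We give a short, self-contained proof of the maximum principle of Lin and Yong for controlled singular Volterra integral equations. As in their work, the controls take values in a separable metric space and there are no state constraints. Apart from its singular factor, the generator is bounded, Lipschitz and differentiable in the state, with suitably integrable time-dependent constants. The proof makes one spike variation on each interval of a partition and adds the resulting inequalities. It uses no Liapounoff type theorem, variational equation or Lebesgue points. Under the original hypotheses, the Hamiltonian inequality holds almost everywhere against every admissible control. Two clauses of the original statement need correction, as examples show. The adjoint function has the stated integrability exactly when the free term of its equation does. The pointwise maximum over the control set needs a further condition, and we prove it when the data are continuous in the control or the control set is Souslin.

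\medskip

{\bf AMS Mathematics Subject Classification:} 45D05, 45G05, 49K21.

{\bf Keywords:} singular Volterra equation, maximum principle, spike variation, increment formula.

\section{Introduction.}

Consider a system whose state $y(\cdot)$, with values in $\R^n$, obeys
\begin{equation}\label{state}
y(t)=\eta(t)+\int_0^tf(t,s,y(s),u(s))\,ds,\qquad t\in[0,T].
\end{equation}
The control $u(\cdot)$ has values in a separable metric space $U$ and is chosen to minimize
\begin{equation}\label{cost}
J(u(\cdot))=\int_0^Tg(s,y(s),u(s))\,ds+\sum_{j=1}^mh^j(y(t_j)).
\end{equation}
The generator $f$ may blow up like $(t-s)^{\beta-1}$ on the diagonal, where $0<\beta<1$, and also at finitely many values of $s$. The free term $\eta(\cdot)$ may be unbounded. Singularities of this kind occur when a fractional differential equation is written in integral form.

For nonsingular generators, maximum principles go back to Vinokurov \cite{Vin}, and Carlson \cite{Car} gave an elementary proof. The singular problem above was treated by Lin--Yong \cite[Theorem 4.2]{LY}. They first develop regularity in weighted spaces and a Gronwall inequality. They then choose diffuse perturbations by a Liapounoff type theorem, pass to a variational equation, and finish by duality. Moon \cite{Moon} handles state constraints, for more regular data, by Ekeland's principle and a variational equation. For Caputo systems with terminal constraints, Bergounioux--Bourdin \cite{BB} rely on a sensitivity analysis of the state under needle perturbations. See also Gasimov--Asadzade--Mahmudov \cite{GAM} for delays and Hamaguchi \cite{Ham} for stochastic equations.

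Our aim is to prove the result of \cite{LY} without differentiating the state with respect to a perturbation. The difficulty with a single spike of width $\delta$ is that it can move the state by $\delta^\beta$, even for bounded data, while the remainder has to be $o(\delta)$. We avoid rates altogether. Cut $[0,T]$ into $N$ equal intervals and make $N$ separate spikes, one on each interval. The resulting displacements $z_1,\dots,z_N$ of the state satisfy
\[
\sum_{i=1}^N|z_i(t)|\les Z(t),\qquad\quad \max_{1\les i\les N}|z_i(t)|\to0\quad(N\to\infty),
\]
with $Z$ independent of $N$. When the $N$ optimality inequalities are added, the main terms combine into one integral, and the total remainder tends to zero by dominated convergence.

Two ingredients are classical. Expressing the cost increment through the Hamiltonian is the method of Rozonoer \cite{Roz}, applied to Caputo systems by Yusubov--Mahmudov \cite{YM}. The estimate of iterated kernels in Lemma \ref{kernel} follows Henry \cite[Section 7.1]{Hen}, with the H\"older step used in \cite[Lemma 2.5]{LY}. Both are proved below. What shortens the argument is the summation over a partition, which we have not met in the literature on these equations.

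The hypotheses of our Theorem \ref{main} are implied by those of \cite[Theorem 4.2]{LY}. (All references to \cite{LY} are to the arXiv version of December 2017.) The conclusion printed there is not literally correct, and ours differs from it in three places.
\begin{itemize}
\item The ``$\min$'' in its maximum condition is a misprint for ``$\max$'', as the proof in \cite{LY} shows.
\item The adjoint function is said to lie in $L^{p/(p-1)}$, where $L^p$ is the state space. This can fail (Example \ref{ex1}). We show that it always lies in $L^1$, and determine exactly when it lies in $L^{p/(p-1)}$.
\item The generator is only assumed measurable in $u$, and then there may be no null set that serves for all $u\in U$ (Example \ref{ex2}). We prove the Hamiltonian inequality against every admissible control with no added assumption. We obtain a common null set if the data are continuous in $u$ or if $U$ is Souslin.
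\end{itemize}

Section 2 contains the kernel estimate. Section 3 applies it to the state equation and to a backward equation. The maximum principle is proved in Section 4, and Section 5 adds a few remarks.

\section{Preliminary}

We write $L^\sigma$ for the Lebesgue space of scalar or vector functions on $(0,T)$, $\|\cdot\|_\sigma$ for its norm, and $\sigma'$ for the conjugate exponent. Put $L^{\sigma+}=\bigcup_{\kappa>\sigma}L^\kappa$, with $L^{\infty+}=L^\infty$. The letter $C$ denotes constants that may change from line to line. Let
\[
\Delta=\{(t,s)\mid 0\les s<t\les T\},\qquad k(t,s)=(t-s)^{\beta-1}\quad\text{on }\Delta.
\]
All functions of $(t,s)\in\Delta$, including $k$ and $f$, are extended by zero to $s\ges t$.

Fix $r\in(\frac1\beta,\infty]$ and a nonnegative $b\in L^r$. Define
\[
\cK\varphi(t)=\int_0^tk(t,s)\varphi(s)\,ds,\qquad
\cK^*\varphi(s)=\int_s^Tk(t,s)\varphi(t)\,dt,\qquad
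\cB\varphi=\cK(b\varphi),\qquad \cB^*\varphi=b\,\cK^*\varphi.
\]
The condition $r>\frac1\beta$ means that $k(\cdot,0)\in L^{r'}$. So the functions $\cK b$ and $\cK^*b$ are bounded, and the inequalities of H\"older and Young give
\begin{equation}\label{young}
\|\cB^*\varphi\|_\sigma\les\|b\|_r\,\|k(\cdot,0)\|_{r'}\,\|\varphi\|_\sigma,\qquad1\les\sigma\les r.
\end{equation}

\begin{lemma}\label{kernel}
Let $k_0=k$ and $k_{\nu+1}(t,s)=\int_s^tk(t,\tau)b(\tau)k_\nu(\tau,s)\,d\tau$. There are numbers $\theta_\nu\ges0$ with $\sum_{\nu\ges0}\theta_\nu<\infty$ such that $k_\nu\les\theta_\nu k$ everywhere on $\Delta$. Hence, for measurable $\varphi\ges0$,
\begin{equation}\label{iter}
\cB^\nu\cK\varphi\les\theta_\nu\,\cK\varphi,\qquad\quad(\cB^*)^{\nu+1}\varphi\les\theta_\nu\,\cB^*\varphi.
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=\beta-\frac1r>0$, so that $(\beta-1)r'=\gamma r'-1$. We show by induction that $k_\nu(t,s)\les c_\nu(t-s)^{\beta-1+\nu\gamma}$, starting with $c_0=1$. By H\"older's inequality,
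\[
k_{\nu+1}(t,s)\les c_\nu\|b\|_r\Big(\int_s^t(t-\tau)^{\gamma r'-1}(\tau-s)^{(\nu+1)\gamma r'-1}d\tau\Big)^{\frac1{r'}}
=c_{\nu+1}(t-s)^{\beta-1+(\nu+1)\gamma},
\]
where
\[
c_{\nu+1}=c_\nu\|b\|_r\Big(\int_0^1(1-x)^{\gamma r'-1}x^{(\nu+1)\gamma r'-1}dx\Big)^{\frac1{r'}}.
\]
The last integral tends to $0$ as $\nu\to\infty$, so $\theta_\nu=c_\nu T^{\nu\gamma}$ is summable by the ratio test. By Tonelli's theorem, the left sides in \eqref{iter} are $\int k_\nu(t,s)\varphi(s)\,ds$ and $b(s)\int k_\nu(t,s)\varphi(t)\,dt$, and \eqref{iter} follows.
\end{proof}

\section{State Equation}

Let $\rho$ be the metric of $U$, and fix $u_0\in U$ and $p\in[1,\infty)$. The set $\sU^p[0,T]$ of admissible controls consists of the measurable $u:[0,T]\to U$ with $\rho(u(\cdot),u_0)\in L^p$. Measurability of the data is meant jointly, for the Lebesgue $\sigma$-field in $s$ and the Borel $\sigma$-fields in the other variables. The following conditions are those of \cite[Theorem 4.2]{LY}.

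\medskip

{\bf(H1)} Let $0\les s_0<\dots<s_\ell\les T$, $\alpha_i\in(0,1)$ and $w(s)=\prod_{i=0}^\ell|s-s_i|^{1-\alpha_i}$. The generator is
\[
f(t,s,y,u)=\frac{f_0(t,s,y,u)}{w(s)(t-s)^{1-\beta}},
\]
where $f_0:\Delta\times\R^n\times U\to\R^n$ is measurable and, for all values of the arguments,
\begin{gather*}
|f_0(t,s,y,u)|\les\bar\varphi(s),\qquad|f_0(t,s,y,u)-f_0(t,s,\tilde y,u)|\les\bar L(s)|y-\tilde y|,\\
|f_0(t,s,y,u)-f_0(\tilde t,s,y,u)|\les\omega(|t-\tilde t|).
\end{gather*}
Here $\omega$ is a modulus of continuity, and $\bar\varphi,\bar L:[0,T]\to[0,\infty)$ satisfy
\[
\bar\varphi\in L^q\ \text{ for some }q>\frac1\beta\vee\max_i\frac1{\alpha_i},\qquad
\frac{\bar\varphi}w\in L^{(\frac p{1+\beta p}\vee1)+},\qquad
\frac{\bar L}w\in L^{(\frac1\beta\vee p')+}.
\]
The instants $0<t_1<\dots<t_m\les T$ lie in $G=[0,T]\setminus\{s_0,\dots,s_\ell\}$, and $\eta\in L^p$ is continuous at each $t_j$.

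\medskip

From now on $a=\bar\varphi/w$ and $b=1+\bar L/w$. Then $b\in L^r$ for some $r>\frac1\beta$ with $r\ges p'$, so Section 2 applies. Moreover,
\begin{equation}\label{ab}
|f(t,s,y,u)|\les k(t,s)a(s),\qquad|f(t,s,y,u)-f(t,s,\tilde y,u)|\les k(t,s)b(s)|y-\tilde y|.
\end{equation}
Near a point $t\in G$ the function $a$ is in $L^q$, while $k(t,\cdot)\in L^{q'}$. Away from $t$, the function $k(t,\cdot)$ is bounded and $a$ is integrable. Therefore
\begin{equation}\label{finite}
\cK a(t)<\infty,\qquad t\in G.
\end{equation}

\subsection{Well-posedness and dependence on the control}

\begin{proposition}\label{wp}
Assume {\rm(H1)}. For each $u\in\sU^p[0,T]$, exactly one measurable $y:G\to\R^n$ satisfies \eqref{state} at every $t\in G$. If two controls agree outside a measurable set $E$, their states satisfy
\begin{equation}\label{spike}
|y(t)-\tilde y(t)|\les C\int_Ek(t,s)a(s)\,ds,\qquad t\in G,
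\end{equation}
with $C$ independent of $t$, $E$ and the controls.
\end{proposition}

\begin{proof}
By \eqref{ab} and \eqref{iter}, the Picard iterates starting from $y^0=\eta$ satisfy
\[
|y^{\nu+1}-y^\nu|\les\cB^\nu\cK a\les\theta_\nu\cK a.
\]
So they converge at every point of $G$, and the limit solves \eqref{state} by dominated convergence. Next, let $y,\tilde y$ be any solutions for two controls that agree outside $E$, and put $\zeta=|y-\tilde y|$. By \eqref{ab}, $\zeta\les2\cK a$ and $\zeta\les\cB\zeta+2\cK(a{\bf1}_E)$ on $G$. Iterating the second inequality and then using the first, we get
\[
\zeta\les\cB^\nu\zeta+2\sum_{l<\nu}\cB^l\cK(a{\bf1}_E)\les2\theta_\nu\cK a+2\Big(\sum_{l\ges0}\theta_l\Big)\cK(a{\bf1}_E).
\]
Letting $\nu\to\infty$ proves \eqref{spike}. The case $E=\varnothing$ gives uniqueness.
\end{proof}

\begin{remark}
This is the state used in \cite{LY}: it lies in $L^p$ and is continuous at each $t_j$. Indeed, $|y-\eta|\les\cK a$, and $\cK a\in L^p$ by Young's inequality, since $a\in L^\sigma$ for some $\sigma\in[1,p]$ with $\frac1\sigma<\frac1p+\beta$. As $t\to t_j$, the integrands in \eqref{state} converge for a.e.\ $s$. On a small neighborhood of $t_j$ they are bounded in some $L^\kappa$ with $\kappa>1$, because $\frac1q+1-\beta<1$. Outside it they are eventually dominated by $Ca$. Vitali's convergence theorem gives $y(t)\to y(t_j)$.
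\end{remark}

\subsection{The backward equation}

The instant costs enter the estimates through the weight
\[
\mu(s)=1+\sum_{j=1}^mk(t_j,s).
\]
Since $\cK a(t_j)$ and $\cK b(t_j)$ are finite, $a\mu$ and $b\mu$ are integrable. By Lemma \ref{kernel},
\begin{equation}\label{mu}
\cK^*(b\mu)=\cK^*b+\sum_{j=1}^mk_1(t_j,\cdot)\les C\mu.
\end{equation}
Tonelli's theorem then gives
\begin{equation}\label{dom}
\int_0^Tb\mu\,\cK a\,ds=\int_0^Ta\,\cK^*(b\mu)\,ds\les C\int_0^Ta\mu\,ds<\infty.
\end{equation}

\begin{proposition}\label{back}
Assume {\rm(H1)}. Let $A:\Delta\to\R^{n\times n}$ and $\xi:[0,T]\to\R^n$ be measurable, with $|A(t,s)|\les k(t,s)b(s)$ and $|\xi|\les Cb\mu$. Then
\begin{equation}\label{adj}
\psi(s)=\xi(s)+\int_s^TA(t,s)^\top\psi(t)\,dt,\qquad\text{a.e. }s\in[0,T],
\end{equation}
has a unique solution $\psi\in L^1$. It lies in $L^{p'}$ if and only if $\xi$ does, and
\begin{equation}\label{psi}
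|\psi|\les Cb\mu,\qquad\cK^*|\psi|\les C\mu\qquad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Write \eqref{adj} as $\psi=\xi+\cA\psi$. By \eqref{iter}, $|\cA^{\nu+1}\varphi|\les\theta_\nu\cB^*|\varphi|$. By \eqref{young}, $I-\cA$ is therefore an isomorphism of $L^1$ and of $L^{p'}$, with inverse $\sum_{\nu\ges0}\cA^\nu$. As $\xi\in L^1$, this proves everything except \eqref{psi}. The same series gives $|\psi|\les|\xi|+Cb\,\cK^*|\xi|$, and two applications of \eqref{mu} yield \eqref{psi}.
\end{proof}

\section{Pontryagin's Maximum Principle}

Our remaining assumption is weaker than the corresponding ones in \cite{LY}, since no derivative has to be continuous.

\medskip

{\bf(H2)} The functions $f_0$, $g$ and $h^1,\dots,h^m$ are differentiable in $y$. The function $g$ is measurable, and for some constant $L$ and all values of the arguments,
\[
|g(s,0,u)|\les L,\qquad|g(s,y,u)-g(s,\tilde y,u)|\les L|y-\tilde y|.
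\]

Under (H1)--(H2), every admissible control has a finite cost.

\medskip

{\bf Problem (P)} Minimize \eqref{cost} over $\sU^p[0,T]$, subject to \eqref{state}.

\subsection{The maximum principle for Problem (P)}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H2)}, and let $(y^*,u^*)$ be an optimal pair for Problem {\rm(P)}. Let $\lambda_j$ be the row vector $h^j_y(y^*(t_j))$, and put
\[
A(t,s)=f_y(t,s,y^*(s),u^*(s)),\qquad
\xi(s)=-g_y(s,y^*(s),u^*(s))^\top-\sum_{j=1}^m{\bf1}_{[0,t_j)}(s)A(t_j,s)^\top\lambda_j^\top.
\]

{\rm(i)} The adjoint equation \eqref{adj} has a unique solution $\psi\in L^1$. It satisfies \eqref{psi}, and $\psi\in L^{p'}$ if and only if $\xi\in L^{p'}$.

\smallskip

{\rm(ii)} Define
\[
H(s,y,u)=\int_s^T\psi(t)^\top f(t,s,y,u)\,dt-g(s,y,u)-\sum_{j=1}^m{\bf1}_{[0,t_j)}(s)\lambda_jf(t_j,s,y,u).
\]
For every $v\in\sU^p[0,T]$, and in particular for every constant $v\in U$,
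\begin{equation}\label{ineq}
H(s,y^*(s),u^*(s))\ges H(s,y^*(s),v(s)),\qquad\text{a.e. }s\in[0,T].
\end{equation}

{\rm(iii)} If $f_0$ and $g$ are continuous in $u$, or if $U$ is a Souslin space (for instance, a Borel subset of a complete separable metric space), then
\begin{equation}\label{max}
H(s,y^*(s),u^*(s))=\max_{u\in U}H(s,y^*(s),u),\qquad\text{a.e. }s\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
We have $|A(t,s)|\les k(t,s)b(s)$ by \eqref{ab}, and $|\xi|\les Cb\mu$ because $|g_y|\les L$ and $b\ges1$. So Proposition \ref{back} gives (i). The rest takes three steps.

\medskip

{\it Step 1. The increment of the cost.} Put
\begin{align*}
D(s,u)&=H(s,y^*(s),u)-H(s,y^*(s),u^*(s)),\\
R(s,z,u)&=H(s,y^*(s)+z,u)-H(s,y^*(s),u)-\psi(s)^\top z,\\
Q_j(z)&=h^j(y^*(t_j)+z)-h^j(y^*(t_j))-\lambda_jz.
\end{align*}
Let $s\in G$ be a point at which \eqref{adj} and \eqref{psi} hold. Almost every $s$ is such a point. By \eqref{ab} and \eqref{psi}, $H(s,\cdot,u)$ is well defined and has Lipschitz constant at most $Cb(s)\mu(s)$, for every $u\in U$. The difference quotients in $y$ of the integrand in $H$ are dominated by $b(s)k(t,s)|\psi(t)|$, which is integrable in $t$. Hence $H$ is differentiable in $y$, the derivative may be taken under the integral sign, and \eqref{adj} says exactly that $H_y(s,y^*(s),u^*(s))=\psi(s)^\top$. Thus
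\begin{gather}
|R(s,z,u)|\les Cb(s)\mu(s)|z|\qquad\text{for all }(z,u)\in\R^n\times U,\label{R1}\\
R(s,z,u^*(s))=o(|z|),\qquad Q_j(z)=o(|z|)\qquad\text{as }z\to0.\label{R2}
\end{gather}
No uniformity in $s$ is claimed in \eqref{R2}.

Now let $u$ be an admissible control with state $y$, and let $z=y-y^*$. Fubini's theorem applies to the first term of $H$, because $\int a\,\cK^*|\psi|\les C\int a\mu<\infty$. Together with \eqref{state}, it gives
\begin{align*}
&\int_0^T\big[H(s,y(s),u(s))-H(s,y^*(s),u^*(s))\big]ds\\
&\qquad=\int_0^T\psi(t)^\top z(t)\,dt-\int_0^T\big[g(s,y(s),u(s))-g(s,y^*(s),u^*(s))\big]ds-\sum_{j=1}^m\lambda_jz(t_j).
\end{align*}
The function $D(\cdot,u(\cdot))$ is integrable, being bounded by $Ca\mu+2L(1+|y^*|)$. So we may rearrange this identity and use optimality:
\begin{equation}\label{incr}
0\les J(u)-J(u^*)=-\int_0^TD(s,u(s))\,ds-\int_0^TR(s,z(s),u(s))\,ds+\sum_{j=1}^mQ_j(z(t_j)).
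\end{equation}

\medskip

{\it Step 2. Adding the spikes.} Fix $v\in\sU^p[0,T]$. Partition $[0,T]$ into intervals $I_1,\dots,I_N$ of length $T/N$. Let $u_i$ be the admissible control equal to $v$ on $I_i$ and to $u^*$ elsewhere, and let $y^*+z_i$ be its state. For every $t\in G$, \eqref{spike} gives
\begin{equation}\label{key}
\sum_{i=1}^N|z_i(t)|\les C\,\cK a(t),\qquad\quad
\max_i|z_i(t)|\les C\max_i\int_{I_i}k(t,s)a(s)\,ds\to0\quad(N\to\infty).
\end{equation}
Here $C$ does not depend on $N$, and the limit follows from \eqref{finite} and the absolute continuity of the integral.

Since $D(s,u^*(s))=0$, we have $\sum_iD(s,u_i(s))=D(s,v(s))$. Adding the inequalities \eqref{incr} for $u_1,\dots,u_N$ therefore yields
\begin{equation}\label{sum}
\int_0^TD(s,v(s))\,ds\les\int_0^T\sum_{i=1}^N\big|R(s,z_i(s),u_i(s))\big|\,ds+\sum_{j=1}^m\sum_{i=1}^N\big|Q_j(z_i(t_j))\big|.
\end{equation}
Fix $s$ as in Step 1. There is at most one index $i$ with $u_i(s)\ne u^*(s)$. Apply \eqref{R1} to that index and \eqref{R2} to all the others. By \eqref{key}, as $N\to\infty$,
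\[
\sum_{i=1}^N\big|R(s,z_i(s),u_i(s))\big|\les Cb(s)\mu(s)\max_i|z_i(s)|+o(1)\sum_{i=1}^N|z_i(s)|\to0.
\]
By \eqref{R1} and \eqref{key}, this sum is also bounded by $Cb\mu\,\cK a$, which is integrable by \eqref{dom}. So the integral on the right of \eqref{sum} tends to $0$. Since $t_j\in G$, we likewise have $\sum_i|Q_j(z_i(t_j))|\les o(1)\sum_i|z_i(t_j)|\to0$. The left side of \eqref{sum} does not depend on $N$, and hence
\begin{equation}\label{int}
\int_0^TD(s,v(s))\,ds\les0,\qquad v\in\sU^p[0,T].
\end{equation}

\medskip

{\it Step 3. Localization.} Apply \eqref{int} to the control that equals $v(s)$ where $D(s,v(s))>0$ and $u^*(s)$ elsewhere. This gives $\int_0^TD(s,v(s))^+ds\les0$, which is (ii).

If $f_0$ and $g$ are continuous in $u$, then $D(s,\cdot)$ is continuous for every $s$ as in Step 1, by dominated convergence. Applying (ii) to a countable dense set of constants proves \eqref{max}.

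If $U$ is Souslin, we use the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}: a Lebesgue${}\otimes{}$Borel measurable set $\Gamma\subseteq[0,T]\times U$ has a Lebesgue measurable projection $P\subseteq[0,T]$, and contains the graph of a measurable map $v:P\to U$. Take $\Gamma=\{(s,u)\mid D(s,u)>0\}$, with $s$ restricted as in Step 1. For each integer $M$, the control equal to $v$ on $P_M=\{s\in P\mid\rho(v(s),u_0)\les M\}$ and to $u^*$ elsewhere is admissible. By (ii), each $P_M$ is null. So $P$ is null, which is \eqref{max}.
\end{proof}

\subsection{Special cases and two examples}

A Caputo or Riemann--Liouville equation of order $\beta$ with right side $F(s,y,u)$ has the integral form \eqref{state} with $f=kF/\Gamma(\beta)$. The free term is constant in the first case. It is $ct^{\beta-1}$ in the second, where we take $p<\frac1{1-\beta}$. If $F$ is measurable and bounded, and is uniformly Lipschitz and differentiable in $y$, our conditions on the state equation hold with $\ell=0$, $s_0=0$ and $f_0=wF/\Gamma(\beta)$.

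The condition $\xi\in L^{p'}$ in (i) holds when there are no instant costs. It also holds when $p>\frac1\beta$ and $\bar L$ is bounded near each $t_j$, since then $b\mu\in L^{p'}$.

The following examples show that the conditions in (i) and (iii) cannot simply be dropped. In both of them,
\[
n=m=1,\quad T=t_1=1,\quad\ell=0,\quad s_0=0,\quad\eta=0,\quad g=0,\quad h^1(y)=-y,
\]
and all hypotheses of \cite[Theorem 4.2]{LY} hold for every $p$, with $\bar\varphi=\bar L=w$.

\begin{example}\label{ex1}
Let $U$ be a single point and $f_0=w(s)\sin y$. Then $y^*=0$, $A=k$ and $\xi(s)=(1-s)^{\beta-1}$. If $p\les\frac1\beta$, then $\xi\notin L^{p'}$, so by Proposition \ref{back} the adjoint equation has no solution in $L^{p'}$.
\end{example}

\begin{example}\label{ex2}
Let $U\subset(0,1)$ be a Vitali set, so that $U$ is not null but all its measurable subsets are. Let $f_0=w(s){\bf1}_{\{u=s\}}$, a Borel function. For any control, $\{s\mid u(s)=s\}$ is a measurable subset of $U$ and hence null. Thus every control has state $0$ and is optimal. Here $\psi=0$ and $H(s,y,u)=(1-s)^{\beta-1}{\bf1}_{\{u=s\}}$. The equality in \eqref{max} fails at every $s\in U$ with $u^*(s)\ne s$, and these points do not form a null set.
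\end{example}

\section{Concluding Remarks}

We close with three comments on the scope of the proof.

\medskip

$\bullet$ The singularity of the kernel is dealt with before the controls are varied. Steps 1 and 2 use only the bounds \eqref{ab}--\eqref{spike}, \eqref{dom} and \eqref{psi}, and make no distinction between ranges of $p$ or $\beta$.

\medskip

$\bullet$ Differentiability in $y$ is needed only along the optimal pair. For ordinary differential equations, maximum principles under assumptions of this kind, and much weaker ones, are known; see Sussmann \cite{Sus}.

\medskip

$\bullet$ The summation requires each single spike to be admissible. It therefore does not by itself cover the terminal or state constraints considered in \cite{BB,Moon}.

\end{document}
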